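# Characterization of identifiable error families in multivariate classical measurement error models under support restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates are recorded only once and with additive error, the error distribution has to be recovered from the contaminated observations. Kekeç and Van Keilegom proved that this is possible for bivariate normal errors if the error-free vector lies in a quadrant, and asked which other error families are identifiable.

We give a necessary and sufficient condition, for arbitrary families in any dimension, when the error-free vector has compact support, or lies in an orthant and has an exponential moment. Identifiability fails exactly when the characteristic functions of two distinct errors differ by a quotient of holomorphic functions obeying a ridge inequality and a growth bound. In dimension one, for compact supports and under a sector condition, this becomes a test on the growth, zeros and poles of the quotient.

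For elliptical errors we only need the error-free vector to lie in an orthant. If the error is unbounded, its scatter matrix is identified up to a scalar even when the generator is unknown, and the whole model is identified when the generator is known. If the error-free laws have a corner and the scatter matrix has rank at least two, the whole model is identified with an unknown generator.

**MSC2020 subject classifications:** Primary 62G05, 62H05; secondary 60E10, 30D15.

**Keywords and phrases:** Errors-in-variables, identifiability, elliptical distributions, ridge functions, log-concave densities.

## 1. Introduction

A covariate is measured with error when its recorded value differs from the value that enters the statistical model. Analyses that overlook this difference are in general biased, and the usual corrections require the distribution of the error, or at least its variance matrix [7]. Without replicates or validation data, this information must come from the contaminated observations themselves. We study when this is possible in the classical model

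$$W=X+U, \tag{1.1}$$

where $X$ and $U$ are independent vectors in $\mathbb R^d$, only $W$ is observed, and the law of $U$ belongs to a given family $\mathcal F$.

For $d=1$, [20] and [6] treat errors that are known up to scale. [24] identify a normal error variance when the law of $X$ vanishes on a set of positive measure, and [2] build an estimator on that result. Kekeç and Van Keilegom [14, Theorem 2.1] show that (1.1) is identifiable when $d=2$, $U$ is centered normal and $X$ lies in a quadrant with unknown vertex. Recently, [1] obtained identifiability and rates for compactly supported location mixtures of given multivariate kernels with an unknown scale matrix. Besides, [8] gave sufficient conditions on parametric noise families for signals on low-dimensional affine spaces. Among nonparametric results, [10] allow a univariate symmetric error under an indecomposability condition on $X$. [12] allow an error made of two independent blocks, under tail and dependence conditions on $X$.

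These are sufficient conditions. Section 7 of [14] asks for a full characterization of the error families that make the model with compactly supported $X$ identifiable, first in one and then in several dimensions. We are not aware of an earlier answer.

In this paper, we strengthen the theorem of [14] in two ways.

* **Arbitrary errors.** Theorem 2.1 characterizes the identifiable families in every dimension, with no assumption on the errors. It covers compactly supported $X$, and also $X$ in an orthant with an exponential moment.
* **Elliptical errors.** Theorem 4.1 covers every $X$ in an orthant and contains the theorem of [14]. For unbounded errors it identifies the scatter matrix up to a scalar, and hence all error correlations, without knowledge of the generator. If the admissible laws of $X$ have a corner and the scatter matrix has rank at least two, it identifies both laws completely. A continuous density on a rectangle that is positive at the lower vertex has a corner, so all four simulation designs of [14] qualify.

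The main step towards Theorem 2.1 is a positivity result, Lemma 2.3. Its algebraic ancestors are the theorems of [21] and [13] on polynomials having a multiple with nonnegative coefficients. Related one-dimensional convolution problems are studied in [11]. [23] prove that an integrable function with positive integral is a convolution quotient of nonnegative functions, without restricting their supports. The passage from a ridge inequality to positivity by the saddle-point method appears in [9], for powers of an analytic function. Our new ingredient is a log-concave multiplier, built from a Legendre transform, which works at all saddle points at once and respects the support restriction. The corner argument is related to the use of complex zero sets in blind deconvolution [16], and to the role of corners in the Pompeiu problem [5] and in scattering [4].

Section 2 proves the general criterion, and Section 3 makes it explicit for $d=1$ under a sector condition. Section 4 deals with elliptical errors. Two families are worked out in Section 5, and Section 6 lists what remains open.

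## 2. Identifiability

We consider three classes of laws for $X$:

$$
\begin{aligned}
\mathcal P_{d,0}&=\{P:\operatorname{supp}(P)\subset b+[0,\infty)^d\text{ for some }b\in\mathbb R^d\},\\
\mathcal P_{d,e}&=\Big\{P\in\mathcal P_{d,0}:\int e^{\epsilon|x|}\,dP<\infty\text{ for some }\epsilon>0\Big\},\\
\mathcal P_{d,c}&=\{P:\operatorname{supp}(P)\text{ is compact}\}.
\end{aligned}
$$

The model is identifiable in $\mathcal P\times\mathcal F$ if $(P,F)\mapsto P*F$ is injective there. Two error laws $F,G$ are *confounded over* $\mathcal P$ if $P*F=Q*G$ for some $P,Q\in\mathcal P$. The three classes are closed under convolution, so this is an equivalence relation.

Throughout, $w=s+it$ with $s,t\in\mathbb R^d$, and $c$ is a positive constant that may change from line to line. We write $M_P(w)=\int e^{w^\top x}\,dP(x)$, so that $M_P(it)$ is the characteristic function. For $P\in\mathcal P_{d,0}$, the function $M_P$ is holomorphic on $T=(-\infty,0)^d+i\mathbb R^d$ and continuous on $\overline T$. Moreover, for each $v\in(0,\infty)^d$,

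$$|\log M_P(-rv)|\le c(1+r),\qquad r\ge0, \tag{2.1}$$

because $v^\top x$ is bounded below on the support and some ball has positive mass.

Let $\Omega\subset\mathbb R^d$ be open and convex with $0\in\Omega$. Consider functions $L$ that are holomorphic on $\Omega+i\mathbb R^d$, positive on $\Omega$, equal to $1$ at the origin, and satisfy

$$|L(s+it)|\le C\,L(s),\qquad L(s)\le e^{a(1+|s|)},\qquad s\in\Omega,\ t\in\mathbb R^d, \tag{2.2}$$

for some finite $C$ and $a$. Let $\mathcal R_{d,c}$ be the set of such functions with $\Omega=\mathbb R^d$. Let $\mathcal R_{d,e}$ be the set of those with $\Omega=(-\infty,\epsilon)^d$ for some $\epsilon>0$. Both sets are closed under products. For $C=1$, the first inequality is the ridge property of [18]. Note that no positive definiteness is required of $L$.

**Theorem 2.1.** *Let $d\ge1$ and $\star\in\{c,e\}$. Two probability laws $F,G$ on $\mathbb R^d$ are confounded over $\mathcal P_{d,\star}$ if and only if there are $L,\tilde L\in\mathcal R_{d,\star}$ with*

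$$L(it)M_F(it)=\tilde L(it)M_G(it)\quad\text{for all }t\in\mathbb R^d. \tag{2.3}$$

*In that case the confounding laws can be chosen with continuous densities. For any family $\mathcal F$, model (1.1) is identifiable in $\mathcal P_{d,\star}\times\mathcal F$ if and only if no two distinct members of $\mathcal F$ satisfy such a relation.*

We need three lemmas. The first uses boundary uniqueness: a function that is holomorphic in a half-plane, continuous up to the boundary and zero on a boundary segment vanishes identically.

**Lemma 2.1.** *If $P,Q\in\mathcal P_{d,0}$ and $P*F=Q*F$ for some law $F$, then $P=Q$.*

*Proof.* We have $M_P(it)=M_Q(it)$ for small $t$. For $v\in(0,\infty)^d$, boundary uniqueness gives $M_P(\zeta v)=M_Q(\zeta v)$ whenever $\operatorname{Re}\zeta<0$. The Laplace transforms thus agree on $(-\infty,0)^d$, and $P=Q$. □

Let $\mathcal I_d$ be the set of log-concave densities on $\mathbb R^d$ with mean zero and identity covariance matrix. It is known (see [15]) that there are $A,\alpha>0$, depending only on $d$, such that

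$$f(y)\le Ae^{-\alpha|y|}\quad\text{for all }f\in\mathcal I_d,\ y\in\mathbb R^d. \tag{2.4}$$

By Markov's inequality, every $f\in\mathcal I_d$ gives mass at least $1/2$ to the ball $\{|y|\le\sqrt{2d}\}$. In particular, $\sup f\ge c_d>0$.

**Lemma 2.2.** *For every $B>0$ there is an integer $N\ge2$, depending only on $B$ and $d$, with the following property. If $\phi$ is the characteristic function of some $f\in\mathcal I_d$, and $\ell$ is measurable with $|\ell(t)-1|\le B\min(1,|t|)$, then*

$$\operatorname{Re}\int\ell(t)\phi(t)^N\,dt>0.$$

*Proof.* The constants $c,\delta,\eta,\theta$ below depend only on $d$. By (2.4), $|\phi(t)-1+|t|^2/2|\le c|t|^3$. Hence $|\phi(t)|\le e^{-|t|^2/4}$ on some ball $|t|\le\delta$. Also, $\phi(t/\sqrt N)^N\to e^{-|t|^2/2}$ uniformly in $f$ and locally uniformly in $t$.

For $|t|\ge\delta$ and a suitable real $\beta$,

$$1-|\phi(t)|=\int\{1-\cos(t^\top y-\beta)\}f(y)\,dy.$$

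The part of the ball $\{|y|\le\sqrt{2d}\}$ where $t^\top y-\beta$ is within $\eta$ of $2\pi\mathbb Z$ has volume at most $c\eta(1+1/\delta)$. Since $f\le A$, its mass is at most $1/4$ for small $\eta$. Thus $|\phi(t)|\le\theta:=1-(1-\cos\eta)/4<1$. Plancherel's identity now gives

$$\int_{|t|\ge\delta}|\phi|^N\le(2\pi)^dA\,\theta^{N-2}.$$

Rescaling $t$ by $\sqrt N$ on $|t|\le\delta$, we conclude that $N^{d/2}\int\ell\phi^N\to(2\pi)^{d/2}$, uniformly in $f$ and $\ell$. □

**Lemma 2.3.** *Let $\star\in\{c,e\}$ and $L\in\mathcal R_{d,\star}$. There are $\mu,\nu\in\mathcal P_{d,\star}$ such that $LM_\mu=M_\nu$ on $\Omega+i\mathbb R^d$ and $\nu$ has a bounded continuous density.*

*Proof.* For a finite convex function $K$ on $\Omega$, write $K^*(x)=\sup_{s\in\Omega}\{s^\top x-K(s)\}$. Its Legendre transform $K^{**}$ equals $K$ on $\Omega$ and $+\infty$ outside $\overline\Omega$ [22].

*Step 1: the multiplier.* Put $K(s)=\sup_t\log|L(s+it)|$. This function is convex by the three lines theorem, and

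$$\log L\le K\le\log L+\log C.$$

In particular, $\log L$ has an affine minorant. Let $\lambda$ be the uniform law on $[-1,1]^d$, for which $\log M_\lambda(s)\ge|s|/2-c$. We may replace $L$ by $LM_\lambda$, since $\lambda$ can be absorbed in $\mu$. After this replacement,

$$m_0^\top s+|s|/2-c\le K(s)\le c(1+|s|),\qquad s\in\Omega, \tag{2.5}$$

for some vector $m_0$.

Let $V=K^*$. By (2.5), $V$ is bounded on a ball around $m_0$. If $\Omega$ contains the closed ball of radius $\delta$ around $s$, then $s^\top x-V(x)\le c-\delta|x|$. Therefore

$$\pi(dx)\propto e^{-V(x)}\,dx$$

is a log-concave probability law, and $M_\pi$ is finite on $\Omega$. Taking $s$ along the coordinate half-axes contained in $\Omega$, the upper bound in (2.5) shows that $V(x)=\infty$ if some $x_j<-c$. For $\star=c$ this also holds if some $x_j>c$. Hence $\pi\in\mathcal P_{d,\star}$.

We also have $M_\pi(s)\to\infty$ as $s\to s_0\in\partial\Omega$. Otherwise, Fatou's lemma would make the log-concave function $e^{s_0^\top x-V(x)}$ integrable, and hence exponentially decaying. Then $K^{**}$ would be finite in a neighborhood of $s_0$, which is impossible.

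*Step 2: a bound that is uniform in $s$.* Fix $s\in\Omega$ and a subgradient $m\in\partial K(s)$. Let $\bar x_s=\nabla\log M_\pi(s)$ and $S^2$ be the mean and covariance matrix of the density proportional to $e^{s^\top x-V(x)}$, with $S$ symmetric and positive definite. Let $f\in\mathcal I_d$ be its standardized version in the variable $S^{-1}(x-\bar x_s)$, and let $\phi$ be the characteristic function of $f$.

The function $s^\top x-V(x)$ attains its maximum $K(s)$ at $x=m$. So $f$ is maximal at $y_0=S^{-1}(m-\bar x_s)$, and (2.4) yields $e^{\alpha|y_0|}\le A/c_d$. With $e^\beta=(A/c_d)^2$ we obtain $f(y_0+y)\le e^{\beta-\alpha|y|}f(y_0)$, that is,

$$s^\top x-V(x)\le K(s)+\beta-\alpha|y|\qquad\text{for }x=m+Sy.$$

Add $(S^{-1}h)^\top x$ to both sides and take the supremum over $x$. This gives

$$K^{**}(s+S^{-1}h)\le K(s)+\beta+m^\top S^{-1}h,\qquad|h|<\alpha.$$

The open set $\{s+S^{-1}h:|h|<\alpha\}$ therefore lies in $\overline\Omega$, and hence in $\Omega$. It follows that

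$$\Lambda(w)=\frac{L(s+S^{-1}w)}{L(s)}\exp(-m^\top S^{-1}w)$$

is holomorphic and bounded by $Ce^\beta$ on $\{|\operatorname{Re}w|<\alpha\}$, with $\Lambda(0)=1$. By Cauchy's estimate, $|\Lambda(it)-1|\le B\min(1,|t|)$, where $B$ depends only on $C$ and $d$. Lemma 2.2 provides a single $N\ge2$ such that

$$\operatorname{Re}\int\Lambda(it)\phi(t)^N\,dt>0\quad\text{for all }s\in\Omega,\ m\in\partial K(s). \tag{2.6}$$

*Step 3: positivity.* Define

$$g(x)=\frac1{(2\pi)^d}\int L(s+it)M_\pi(s+it)^Ne^{-(s+it)^\top x}\,dt. \tag{2.7}$$

By Plancherel's identity, $\int|M_\pi(s+it)|^2dt$ is locally bounded in $s\in\Omega$. Hence so is the $L^1$ norm of the integrand, and Cauchy's theorem shows that $g$ does not depend on $s$. The function $g$ is continuous, and it is bounded, as the choice $s=0$ shows. It is real because $L(\bar w)=\overline{L(w)}$.

At $x=m+N\bar x_s$, replacing $t$ by $S^{-1}t$ turns (2.7) into a positive multiple of the integral in (2.6). So $g>0$ at every subgradient of the convex function

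$$H=K+N\log M_\pi.$$

Let $D=\{H^*<\infty\}$. This convex set has nonempty interior, by (2.5) and Jensen's inequality for $M_\pi$. If $x$ is interior to $D$, then $H(s)-s^\top x\to\infty$ as $|s|\to\infty$. By Step 1, the same holds as $s$ approaches a point of $\partial\Omega$. The minimum is therefore attained in $\Omega$, and $x$ is a subgradient of $H$. By continuity, $g\ge0$ on $\overline D$.

*Step 4: $g$ vanishes outside $\overline D$.* For $x\notin\overline D$, choose a unit vector $v$ and $\delta>0$ with $v^\top y\le v^\top x-\delta$ for all $y\in D$. Since $H^*\ge-H(0)$,

$$H^{**}(rv)\le H(0)+r(v^\top x-\delta),\qquad r\ge0.$$

This ray thus lies in $\overline\Omega$. As $0\in\Omega$, it lies in $\Omega$, where $H^{**}=H$.

Let $\chi$ be a smooth probability density supported in $\{|y|\le\eta\}$, with $\eta<\delta$. Integration by parts gives $|M_\chi(w)|\le c(1+|w|)^{-d-1}e^{\eta|s|}$. Convolving (2.7) with $\chi$ inserts the factor $M_\chi(s+it)$. With $s=rv$ we get

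$$|(g*\chi)(x)|\le c\exp\{H(rv)-rv^\top x+\eta r\}\le c\,e^{-(\delta-\eta)r}.$$

Letting $r\to\infty$ and then $\eta\to0$ yields $g(x)=0$.

*Step 5: conclusion.* By (2.7), $g(x)e^{s^\top x}$ is bounded in $x$, locally uniformly in $s\in\Omega$. It is therefore integrable for every $s\in\Omega$. Fourier inversion shows that the positive measure $\nu(dx)=g(x)dx$ satisfies $M_\nu=LM_\pi^N$. In particular, its mass is one.

Along the coordinate half-axes contained in $\Omega$, we have $H(s)\le c(1+|s|)$. As in Step 1, $\overline D$ then lies in an orthant, and it is bounded if $\star=c$. Hence $\nu\in\mathcal P_{d,\star}$, and we take $\mu=\pi^{*N}$. □

*Proof of Theorem 2.1.* If $P\in\mathcal P_{d,\star}$, then $M_P\in\mathcal R_{d,\star}$ with $C=1$. This is clear for $\star=c$. For $\star=e$ and small $\epsilon$, it follows from

$$M_P(s)\le e^{s^\top b}\int e^{\epsilon\sum_j(x_j-b_j)}\,dP(x),\qquad s\in(-\infty,\epsilon)^d.$$

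So $P*F=Q*G$ implies (2.3).

Conversely, assume (2.3). Lemma 2.3 gives $LM_\mu=M_\nu$ and $\tilde LM_{\tilde\mu}=M_{\tilde\nu}$. Multiplying (2.3) by $M_\mu(it)M_{\tilde\mu}(it)$, we obtain

$$(\nu*\tilde\mu)*F=(\tilde\nu*\mu)*G.$$

Both laws in parentheses belong to $\mathcal P_{d,\star}$ and have continuous densities. The last assertion follows from Lemma 2.1. □

## 3. An explicit criterion in the univariate case

Let $d=1$. An entire function $\Phi$ has exponential type if $|\Phi(w)|\le e^{c(1+|w|)}$. It belongs to the Cartwright class if, in addition,

$$\int\frac{\log^+|\Phi(it)|}{1+t^2}\,dt<\infty.$$

For two laws $F,G$ on $\mathbb R$, consider the following conditions.

* **(C1)** There are $\Phi,\tilde\Phi\not\equiv0$ in the Cartwright class with $\Phi(it)M_F(it)=\tilde\Phi(it)M_G(it)$ for all real $t$.
* **(C2)** The function $R=\tilde\Phi/\Phi$ has no real zero and no real pole.

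Note that $R$ is the meromorphic continuation of $M_F/M_G$ from a segment of the imaginary axis around $0$. It thus depends only on $F$ and $G$. Put $\Delta_\delta=\{s+it:|t|\le\delta|s|\}$.

**Theorem 3.1.** *If $F$ and $G$ are confounded over $\mathcal P_{1,c}$, then (C1) and (C2) hold. Conversely, suppose that (C1) and (C2) hold and that, for some $\delta>0$, the sector $\Delta_\delta$ contains only finitely many zeros and poles of $R$. Then $F$ and $G$ are confounded over $\mathcal P_{1,c}$.*

We use three classical facts; the first two can be found in [17].

1. A function of exponential type that is bounded on the imaginary axis satisfies $|\Phi(s+it)|\le A_0e^{a|s|}$ for some $A_0,a$.
2. An entire quotient of two functions of exponential type has exponential type.
3. (Beurling and Malliavin [3].) For $\Phi$ in the Cartwright class, there is $\Psi\not\equiv0$ of exponential type such that $\Psi$ and $\Phi\Psi$ are bounded on the imaginary axis.

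We write $J(w)=\sinh(w)/w$ for the transform of the uniform law on $[-1,1]$.

**Lemma 3.1.** *Let $\Phi$ have exponential type, be bounded on the imaginary axis and be real on the real axis. Suppose that $\Phi(0)=1$ and that $\Phi$ has no zero in $\Delta_\delta$. Then $\Phi M_\lambda\in\mathcal R_{1,c}$ for some $\lambda\in\mathcal P_{1,c}$.*

*Proof.* The function $\Phi$ is positive on $\mathbb R$, so only the first inequality in (2.2) needs to be arranged. The canonical factorization of the bounded function $\Phi(w)e^{-aw}/A_0$ in the right half-plane gives

$$\log|\Phi(w)|=\log A_0+\gamma s-\int k(w,\xi)\,\sigma(d\xi),\qquad s>0.$$

Here $\gamma$ is real, and $\sigma$ is a positive measure with $\int(1+|\xi|)^{-2}d\sigma<\infty$, carried by the imaginary axis and the zeros of $\Phi$ in the half-plane. The kernel is

$$k(w,\xi)=\frac1{\operatorname{Re}\xi}\log\Big|\frac{w+\bar\xi}{w-\xi}\Big|\quad(\operatorname{Re}\xi>0),\qquad k(w,\xi)=\frac{2\operatorname{Re}w}{|w-\xi|^2}\quad(\operatorname{Re}\xi=0).$$

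It is harmonic in $w\in\mathbb C\setminus\{\xi,-\bar\xi\}$ and nonnegative for $\operatorname{Re}w>0$. Moreover,

$$|k(w,\xi)|\le\frac{2|\operatorname{Re}w|}{\min(|w-\xi|,|w+\bar\xi|)^2}.$$

Let $s\ge1$ and $\rho=s+|\xi|$. On the support of $\sigma$ we have $|\operatorname{Im}\xi|\ge\delta\operatorname{Re}\xi$. Hence $|s+\bar\xi|\ge|s-\xi|\ge4\eta\rho$ for some $\eta=\eta(\delta)>0$. So $k(\cdot,\xi)$ is harmonic and bounded by $c/\rho$ on the disc of radius $2\eta\rho$ around $s$.

Consider the second difference

$$k(s,\xi)-\tfrac12\{k(s+it,\xi)+k(s-it,\xi)\}.$$

For $|t|\le\eta\rho$, it is at most $ct^2/\rho^3$, by the derivative estimates for harmonic functions. For $|t|>\eta\rho$, it is at most $k(s,\xi)\le c/\rho$. In both cases it is at most $ct^2/\{(1+|\xi|)(|w|^2+|\xi|^2)\}$, where $w=s+it$. Since $|\Phi(w)|=|\Phi(\bar w)|$, we find

$$\log\frac{|\Phi(w)|}{\Phi(s)}\le\omega(|w|)\frac{t^2}{|w|^2},\qquad\omega(r)=c\int\frac{r^2\,\sigma(d\xi)}{(1+|\xi|)(r^2+|\xi|^2)}. \tag{3.1}$$

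The function $\omega$ is finite and nondecreasing, and $\int_1^\infty\omega(r)r^{-2}dr<\infty$. After adding to $\omega$ its analogue for $\Phi(-w)$, the inequality holds for all $|s|\ge1$.

Next, a direct computation gives

$$\frac{|J(w)|^2}{J(s)^2}=1-\frac{t^2}{|w|^2}\Big(1-\frac{\sin^2t}{t^2J(s)^2}\Big).$$

The term in parentheses is continuous and positive on the annulus $1\le|w|\le2$. On that annulus we thus have $|J(w)|\le J(s)\exp(-c_0t^2/|w|^2)$ for some $c_0>0$.

Put $n_j=\lceil\omega(2^{j+1})/c_0\rceil$. Then $\sum_jn_j2^{-j}<\infty$, so

$$M_\lambda(w)=\prod_{j\ge0}J(2^{-j}w)^{n_j}$$

defines a compactly supported law $\lambda$. If $|s|\ge1$, choose $j$ with $2^j\le|w|\le2^{j+1}$. The $j$-th factor compensates the right side of (3.1), and the other factors have the ridge property. Hence $|\Phi M_\lambda(w)|\le\Phi M_\lambda(s)$. If $|s|\le1$, then $|\Phi(w)|\le A_0e^a\le c\,\Phi(s)$, which suffices. □

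*Proof of Theorem 3.1.* For necessity, take $\Phi=M_P$ and $\tilde\Phi=M_Q$, which are positive on $\mathbb R$.

For sufficiency, we modify $\Phi$ and $\tilde\Phi$ by common factors. By the third fact, we may assume that both are bounded on the imaginary axis. The identity $R(\bar w)=\overline{R(w)}$ holds for small imaginary $w$, and hence everywhere. After multiplying both functions by $\overline{\Phi(\bar w)}$, we may therefore assume that both are real on $\mathbb R$.

By (C2), we can decrease $\delta$ so that $\delta\le1$ and $R$ has no zero or pole in $\Delta_\delta$. Then $\Phi$ and $\tilde\Phi$ have the same zeros in $\Delta_\delta$, counted with multiplicity. The Blaschke condition in the two half-planes shows that the nonzero ones satisfy $\sum_j1/|\xi_j|<\infty$. Let $n$ be the order of the zero at the origin, and put

$$\Pi(w)=w^n\prod_j(1-w/\xi_j).$$

This function has exponential type and is real on $\mathbb R$. A real zero contributes a factor of modulus at least one on the imaginary axis. So does a conjugate pair in $\Delta_\delta$, because $\operatorname{Re}(\xi^2)\ge0$ and

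$$|1-it/\xi|^2\,|1-it/\bar\xi|^2=1+\frac{2t^2\operatorname{Re}(\xi^2)+t^4}{|\xi|^4}.$$

Thus $\Phi/\Pi$ and $\tilde\Phi/\Pi$ have exponential type and are bounded on the imaginary axis. They take the same nonzero value at $0$, since $R(0)=1$. Divide by this value and call the results $\Phi$ and $\tilde\Phi$ again.

Lemma 3.1 applies to both functions and gives laws $\lambda$ and $\tilde\lambda$. Then (2.3) holds with $L=\Phi M_\lambda M_{\tilde\lambda}$ and $\tilde L=\tilde\Phi M_\lambda M_{\tilde\lambda}$, and Theorem 2.1 applies. □

## 4. Elliptical errors

We now return to the full class $\mathcal P_{d,0}$. Let $\Theta_d$ be the set of positive semi-definite $d\times d$ matrices with positive diagonal. For $\Sigma\in\Theta_d$, we write $\mathcal E_d(\Sigma,\psi)$ for a law with characteristic function $\psi(t^\top\Sigma t)$, excluding the point mass at zero. We call $\Sigma$ the scatter matrix and $\psi$ the generator.

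If $U$ has this law, then $v^\top U$ is distributed as $(v^\top\Sigma v)^{1/2}Z$, where $Z$ is symmetric and $M_Z(iu)=\psi(u^2)$. In particular, $U$ is bounded if and only if $Z$ is. A scalar factor can always be moved between $\Sigma$ and $\psi$.

We say that $P$ *has a corner* if it is supported in some $b+[0,\infty)^d$ and one of the following holds:

* $P(\{b\})>0$;
* near $b$, $P$ has a density $p$ such that $p(b+x)/\prod_jx_j^{\gamma_j-1}\to\kappa$ as $x\to0$ in $(0,\infty)^d$, for some $\kappa,\gamma_1,\dots,\gamma_d\in(0,\infty)$.

None of $b$, $\kappa$ and $\gamma_j$ is assumed to be known.

**Theorem 4.1.** *Suppose that $P*\mathcal E_d(\Sigma,\psi)=\tilde P*\mathcal E_d(\tilde\Sigma,\tilde\psi)$, where $P,\tilde P\in\mathcal P_{d,0}$ and $\Sigma,\tilde\Sigma\in\Theta_d$.*

*(i) If $\mathcal E_d(\Sigma,\psi)$ has unbounded support, then $\tilde\Sigma$ is a positive multiple of $\Sigma$.*

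*(ii) If $\mathcal E_d(\Sigma,\psi)$ has unbounded support and $\tilde\psi=\psi$, then $\Sigma=\tilde\Sigma$ and $P=\tilde P$.*

*(iii) If $P$ and $\tilde P$ both have a corner and $\operatorname{rank}\Sigma\ge2$, then $P=\tilde P$ and $\mathcal E_d(\Sigma,\psi)=\mathcal E_d(\tilde\Sigma,\tilde\psi)$.*

Theorem 2.1 of [14] is the case $d=2$, $\psi(u)=e^{-u/2}$ of (ii). As in that paper, we begin by projecting on directions in the orthant.

The additional hypotheses cannot be dropped. Any two bounded errors are confounded, since $G*F=F*G$, so (i) and (ii) need unboundedness. For $v\in(0,\infty)^d$, the uniform laws on $\{\pm v\}$ and $\{\pm2v\}$ are elliptical of rank one and have corners. Exchanging them shows that (iii) needs the rank condition. Section 5 shows that it also needs the corners.

**Lemma 4.1.** *Let $Z$ be a symmetric random variable, and let $Y,\tilde Y$ be bounded below and independent of $Z$. If $Y+aZ$ and $\tilde Y+\tilde aZ$ have the same law for distinct $a,\tilde a>0$, then $Z$ is bounded.*

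*Proof.* We may take $a=1$ and $\tilde a=\tau<1$. The function $R=M_{\tilde Y}/M_Y$ is holomorphic in a small left half-disc centered at $0$, and continuous on its closure. On the diameter, $R(it)=M_Z(it)/M_Z(i\tau t)$ is real. By Schwarz reflection, $R$ is holomorphic in a full disc, with $R(0)=1$.

Hence $\prod_{k\ge0}R(\tau^kw)$ is holomorphic near $0$ and agrees with $M_Z$ on the imaginary axis there. A law whose characteristic function is analytic at the origin has a finite moment generating function near the origin [19, Chapter 7]. So $M_Z(r)<\infty$ for small real $r$.

For every $r\ge0$, Tonelli's theorem and symmetry give

$$M_Y(-r)M_Z(r)=M_{\tilde Y}(-r)M_Z(\tau r)$$

as an identity in $(0,\infty]$. By (2.1), $\log M_Z(r)\le c(1+r)+\log M_Z(\tau r)$. Iterating $O(\log r)$ times yields $\log M_Z(r)=O(r)$ as $r\to\infty$. Therefore $Z$ is bounded. □

**Lemma 4.2.** *Let $P,\tilde P$ have corners, and let $q(w)=w^\top\Sigma w$ with $\Sigma\in\Theta_d$ of rank at least two. For every disc $D\subset\mathbb C$ there is a holomorphic map $w:D\to T$ such that*

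$$q(w(z))=z\quad\text{and}\quad M_P(w(z))\,M_{\tilde P}(w(z))\ne0\qquad\text{for all }z\in D.$$

*Proof.* Choose $s\in(-\infty,0)^d$ with $q(s)=1$. By the rank condition, there is a real $t$ with $s^\top\Sigma t=0$ and $q(t)=1$. For large $n$, define

$$w_n(z)=(n^2+z)^{1/2}s+int,\qquad z\in D.$$

Then $q(w_n(z))=z$, and $w_n(z)/n\to s+it\in T$ uniformly on $D$.

Translating $P$ does not change the zeros of $M_P$, so let its vertex be $0$. For some $\eta>0$ and all large $n$, we have $|e^{w_n(z)^\top x}|\le e^{-\eta n|x|}$ on the orthant. In the case of an atom, it follows that $M_P(w_n(z))\to P(\{0\})>0$.

In the case of a density, the complement of any neighborhood of $0$ contributes an exponentially small amount. The substitution $x=y/n$ and dominated convergence give

$$n^{\sum_j\gamma_j}M_P(w_n(z))\to\kappa\prod_j\Gamma(\gamma_j)(-s_j-it_j)^{-\gamma_j}\ne0.$$

Both limits are uniform on $D$, and the same argument applies to $\tilde P$. Take $w=w_n$ with $n$ large. □

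*Proof of Theorem 4.1.* Let $q,\tilde q$ be the quadratic forms of $\Sigma,\tilde\Sigma$, and let $Z,\tilde Z$ correspond to $\psi,\tilde\psi$. The summands in each sum below are independent.

(i) On the nonempty open set of $v\in(0,\infty)^d$ with $q(v)\tilde q(v)>0$, put $a(v)=\{q(v)/\tilde q(v)\}^{1/2}$. Projecting on $v$ and dividing by $\tilde q(v)^{1/2}$ gives

$$Y_v+a(v)Z\overset d=\tilde Y_v+\tilde Z, \tag{4.1}$$

with $Y_v,\tilde Y_v$ bounded below. For two such directions $v,v'$,

$$Y_v+\tilde Y_{v'}+a(v)Z\overset d=\tilde Y_v+\tilde Y_{v'}+\tilde Z\overset d=\tilde Y_v+Y_{v'}+a(v')Z.$$

Since $Z$ is unbounded, Lemma 4.1 gives $a(v)=a(v')$. So $q/\tilde q$ is constant on an open set, and the matrices are proportional.

(ii) Now $\tilde Z\overset d=Z$. By (4.1) and Lemma 4.1, $a(v)=1$, so $\Sigma=\tilde\Sigma$. Lemma 2.1 gives $P=\tilde P$.

(iii) We first show that the matrices are proportional. If either error is unbounded, this follows from (i). Otherwise $M_Z(\zeta)=f(\zeta^2)$ and $M_{\tilde Z}(\zeta)=\tilde f(\zeta^2)$ with $f,\tilde f$ entire, and

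$$M_P(w)f(q(w))=M_{\tilde P}(w)\tilde f(\tilde q(w)),\qquad w\in T.$$

By Hadamard's theorem, an even entire function of exponential type without zeros is constant. So $f$ has a zero $z_0\ne0$. Lemma 4.2 gives $w_0\in T$ with $q(w_0)=z_0$ and $M_{\tilde P}(w_0)\ne0$.

For $w$ near $w_0$, evaluate the last identity at $\{z_0/q(w)\}^{1/2}w$. This yields $\tilde f(z_0\tilde q(w)/q(w))=0$. The zeros of $\tilde f$ are isolated, so $\tilde q/q$ is constant near $w_0$, as claimed.

After rescaling $\tilde\psi$, we may thus assume that $\tilde\Sigma=\Sigma$. Fix $v_0\in(0,\infty)^d$ with $q(v_0)=1$, and define the meromorphic function

$$R(\zeta)=M_{\tilde P}(\zeta v_0)/M_P(\zeta v_0),\qquad\operatorname{Re}\zeta<0.$$

For any $v\in(0,\infty)^d$ with $q(v)=1$ and small real $u$, the ratio $M_{\tilde P}(iuv)/M_P(iuv)$ equals $\psi(u^2)/\tilde\psi(u^2)$, which does not depend on $v$. Boundary uniqueness then gives

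$$M_{\tilde P}(\zeta v)M_P(\zeta v_0)=M_P(\zeta v)M_{\tilde P}(\zeta v_0),\qquad\operatorname{Re}\zeta<0.$$

Let $T'=\{w\in T:q(w)\notin(-\infty,0]\}$, and use the principal square root. We have just shown that

$$M_{\tilde P}(w)\,M_P\big(-\sqrt{q(w)}\,v_0\big)=M_P(w)\,M_{\tilde P}\big(-\sqrt{q(w)}\,v_0\big) \tag{4.2}$$

at the real points of $T'$. The formula

$$q(s+i\tau t)=q(s)-\tau^2q(t)+2i\tau s^\top\Sigma t,\qquad0\le\tau\le1,$$

shows that every $s+it\in T'$ is joined to $s$ by a segment in $T'$. Indeed, either $s^\top\Sigma t\ne0$, which forces $q(s)>0$, or $s^\top\Sigma t=0$ and $q(s)>q(t)$. By the identity theorem, (4.2) holds on all of $T'$.

Put $r(z)=R(-\sqrt z)$ for $z\notin(-\infty,0]$. On any disc, (4.2) and Lemma 4.2 give

$$r(z)=M_{\tilde P}(w(z))/M_P(w(z))$$

off the slit. The right side is holomorphic and zero-free on the whole disc. Hence $r$ extends to an entire function without zeros, and so does $R(\zeta)=r(\zeta^2)$.

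Multiplying numerator and denominator by $e^{c\zeta}$ with $c$ large shows that $R$ is a quotient of bounded holomorphic functions in the left half-plane. Since $R$ is even, this also holds in the right half-plane. By Krein's theorem [17, Lecture 16], an entire function with these two properties has exponential type. Being even and zero-free, $R$ is constant, and $R(0)=1$.

Now (4.2) gives $M_P=M_{\tilde P}$ on $T'$, so $P=\tilde P$. Finally, $M_P(iuv_0)\{\psi(u^2)-\tilde\psi(u^2)\}=0$ for all real $u$. By boundary uniqueness, the first factor vanishes on no interval. Continuity yields $\psi=\tilde\psi$. □

Combined with Theorem 2.1, this reduces the elliptical problem over $\mathcal P_{d,c}$ to the univariate one.

**Corollary 4.1.** *The laws $\mathcal E_d(\Sigma,\psi)$ and $\mathcal E_d(\tilde\Sigma,\tilde\psi)$ are confounded over $\mathcal P_{d,c}$ if and only if either both are bounded, or $\Sigma,\tilde\Sigma$ are proportional and the first marginals are confounded over $\mathcal P_{1,c}$.*

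*Proof.* Necessity follows from Theorem 4.1(i) and projection. Two bounded errors are always confounded. In the remaining case, normalize so that $\tilde\Sigma=\Sigma$. There are then $P,Q\in\mathcal P_{1,c}$ with

$$M_P(iu)\psi(u^2)=M_Q(iu)\tilde\psi(u^2).$$

Averaging over $\pm u$, we may take $P$ and $Q$ symmetric. Then $L(w)=M_P(\sqrt{q(w)})$ and $\tilde L(w)=M_Q(\sqrt{q(w)})$ are entire and satisfy (2.3). Since $|q(w)|\le q(s)+q(t)$,

$$\big(\operatorname{Re}\sqrt{q(w)}\big)^2=\tfrac12\{|q(w)|+q(s)-q(t)\}\le q(s).$$

On the real axis $M_P$ is even, and it is nondecreasing on $[0,\infty)$. Hence $|L(s+it)|\le L(s)$, and likewise for $\tilde L$. The growth bound in (2.2) is clear, so Theorem 2.1 applies. □

## 5. Application

**Polynomial perturbations of the normal law.** Let $\Sigma$ be positive definite and $U_0\sim N_d(0,\Sigma)$. Let $h\ge0$ be a polynomial of degree $2k$, whose leading form is positive away from the origin, with $\mathbb E\,h(U_0)=1$. Let $F_{h,\Sigma}$ have density $h$ with respect to $N_d(0,\Sigma)$. Over each of our three classes, two such laws are confounded exactly when they have the same $\Sigma$.

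To see this, note that the transform of $F_{h,\Sigma}$ is $p(w)e^{w^\top\Sigma w/2}$, where $p(w)=\mathbb E\,h(U_0+\Sigma w)$. This polynomial has degree $2k$ and satisfies $p(s)\ge c(1+|s|)^{2k}$. Consequently,

$$\frac{|p(s+it)|}{p(s)}\le c\Big(1+\frac{|t|}{1+|s|}\Big)^{2k},\qquad\text{while}\qquad\frac{|J(s_j+it_j)|}{J(s_j)}\le c\Big(1+\frac{|t_j|}{1+|s_j|}\Big)^{-1}.$$

Thus $L=\prod_jJ(w_j)^{2k}$ and $\tilde L=pL$ belong to $\mathcal R_{d,c}$. By Theorem 2.1, $F_{h,\Sigma}$ is confounded with $N_d(0,\Sigma)$ over $\mathcal P_{d,c}$. Conversely, if $F_{h,\Sigma}$ and $F_{\tilde h,\tilde\Sigma}$ are confounded over $\mathcal P_{d,0}$, then (2.1) gives $r^2v^\top(\Sigma-\tilde\Sigma)v=O(r)$ for all $v\in(0,\infty)^d$. So $\Sigma=\tilde\Sigma$.

For $h(x)=x^\top\Sigma^{-1}x/d$, the error is elliptical with variance matrix $(1+2/d)\Sigma$. With an unknown generator and no corner condition, the error variances are therefore not identified, even for compactly supported $X$.

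**Contaminated Laplace errors.** Fix $\Sigma\in\Theta_d$ and an integer $k\ge2$. For $0<p<1$, let $F_p$ have characteristic function

$$\frac{1-p}{1+t^\top\Sigma t}+\frac p{(1+t^\top\Sigma t)^k}.$$

The error is a Laplace vector with probability $1-p$, and a sum of $k$ independent such vectors otherwise. By Corollary 4.1 and rescaling, it suffices to consider $d=1$ and $\Sigma=1$. For $p\ne\tilde p$, condition (C1) holds with

$$R(w)=\frac{(1-p)(1-w^2)^{k-1}+p}{(1-\tilde p)(1-w^2)^{k-1}+\tilde p}.$$

If $k$ is odd, $R$ has no real zero or pole. If $k$ is even, it vanishes at the real points with $w^2=1+\{p/(1-p)\}^{1/(k-1)}$. By Theorem 3.1 and Lemma 2.1, the model is identifiable in $\mathcal P_{d,c}\times\{F_p:0<p<1\}$ if and only if $k$ is even.

## 6. Discussion and future research

For the compactly supported model, Theorem 2.1 supplies the necessary and sufficient condition requested in [14], in every dimension. Theorem 4.1 shows that, among elliptical errors with a known generator, their conclusion rests on unboundedness and not on normality. With a corner and rank at least two, the generator need not be known either.

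Several questions remain. First, the general criterion does not cover the members of $\mathcal P_{d,0}$ without an exponential moment. Relation (2.3) still implies confounding over that class, but we have not proved a converse. Second, the criterion asks for the existence of two holomorphic functions. We reduced it to conditions on growth, zeros and poles only for univariate and elliptical errors over $\mathcal P_{d,c}$, and only under the sector condition of Theorem 3.1. Finally, this paper deals with identifiability alone. A natural next step is to combine the Bernstein polynomial likelihood of [14] with a sieve for the generator, and to determine the rates attainable in the setting of Theorem 4.1(iii).
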